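# A Short Proof of the Limit Theory for Covariance Matrix Tests in General MANOVA Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sattler, Bathke and Pauly showed that quadratic forms in empirical covariance matrices have weighted $\chi^2$ limits under finite fourth moments, and that a parametric and a wild bootstrap reproduce these limits. We derive these results from one observation: up to a shift, every sample involved is an i.i.d. sample multiplied by a single convergent random matrix. This matrix factors out of the mean and the empirical covariance matrix. The limit theorems for i.i.d. vectors and Hoeffding's two-replicate argument then suffice, with no Lindeberg condition, truncation or entrywise error bound. Covariance matrices may be singular, and the wild bootstrap weights need only two moments.

## 1. Motivation and Introduction

Without normality, the sampling distribution of an empirical covariance matrix depends on unknown fourth moments. A test therefore needs a limit theorem, an estimator of these moments and a way to compute critical values. The technical obstacle is the estimated mean. The centered observations are dependent, and a bootstrap sample built from them is, given the data, a triangular array.

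Asymptotic normality of empirical covariance matrices is classical, see Browne (1984). Sattler, Bathke and Pauly (2022), cited below as SBP, developed it into a theory of bootstrap tests for arbitrary linear hypotheses in several groups. Later work on correlations and covariance structures quotes their results (Sattler and Pauly, 2023; Sattler and Dobler, 2023).

The proof in SBP has four separate parts. It expands the empirical covariance matrix, bounds each entry of the difference between the fourth-moment estimator and an unobservable counterpart, and applies the Lindeberg–Feller theorem once for each bootstrap. For the wild bootstrap one could instead quote the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Lemma 2.9.5). That moves the Lindeberg argument into the citation, and it still leaves the estimated centering and the bootstrap covariance estimator to be treated.

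Our aim is to replace these parts by one argument. We write each sample exactly as $A_n\xi_1,\dots,A_n\xi_n$, up to a shift, where the $\xi_k$ are i.i.d. and the random matrix $A_n$ converges. All estimated quantities enter through $A_n$. The normal limit and the consistency of the covariance estimator then follow from the same lemma, for the data and for both bootstraps. The last step, from the normal to the weighted $\chi^2$ limit, remains the usual diagonalization.

The ingredients have precedents. Factoring estimated coefficients out of sums is familiar from regression (White, 1980), and appending a constant coordinate is familiar from moment structure analysis (Satorra, 1992). The square-root representation of the parametric bootstrap is standard and appears, for example, in Sattler, Pauly and Munko (2024). The passage from two replicates to a conditional limit is due to Hoeffding (1952), see also Bücher and Kojadinovic (2019, Lemma 2.3). Kojadinovic and Yan (2012) use unconditional limits to justify a multiplier bootstrap with estimated parameters. Our contribution is the exact linear representation that reduces all of the SBP limit theorems to the i.i.d. case.

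Section 2 fixes the model. Sections 3 and 4 state the results for the test statistics and their bootstrap versions, and Section 5 concludes. The appendix contains the complete proofs. We follow the numbering of the arXiv version of SBP.

## 2. Statistical Model and Hypotheses

We observe independent vectors
$$X_{ik}=\mu_i+\epsilon_{ik}\in\mathbb R^d,\qquad i=1,\dots,a,\quad k=1,\dots,n_i,$$
collectively denoted by $X$. Within group $i$ the errors are identically distributed, with $\mathbb E\epsilon_{i1}=0$ and $\mathbb E\|\epsilon_{i1}\|^4<\infty$. Their covariance matrix $V_i$ may be singular.

Let $\operatorname{vech}$ list the $p=d(d+1)/2$ upper triangular entries of a symmetric matrix. We write $(x,y)$ for stacked column vectors and $[A,B]$ for matrices placed side by side. With $v_i=\operatorname{vech}(V_i)$ and $v=(v_1,\dots,v_a)$, the null hypothesis is
$$\mathcal H_0:\ Cv=\zeta,$$
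where $C\in\mathbb R^{m\times ap}$ and $\zeta\in\mathbb R^m$ are arbitrary. Limits are taken as $N=\sum_i n_i\to\infty$ under

**(A1)** $\quad n_i/N\to\kappa_i\in(0,1]$ for $i=1,\dots,a$.

For almost sure statements, each i.i.d. sample is regarded as the initial segment of an infinite sequence. This has no effect on statements in probability or in distribution.

## 3. The Test Statistics and their Asymptotics

For vectors $y_1,\dots,y_n$ with mean $\bar y$, put
$$S(y)=\frac1{n-1}\sum_{k=1}^n(y_k-\bar y)(y_k-\bar y)^\top.$$
In terms of the products $M_{ik}=\operatorname{vech}\big((X_{ik}-\bar X_i)(X_{ik}-\bar X_i)^\top\big)$, the estimators of SBP are
$$\hat v_i=\frac{n_i}{n_i-1}\bar M_i,\qquad \hat\Sigma_i=S(M_i).$$
The second estimates $\Sigma_i=\operatorname{Cov}(\operatorname{vech}(\epsilon_{i1}\epsilon_{i1}^\top))$. The pooled versions are
$$\hat v=(\hat v_1,\dots,\hat v_a),\qquad \hat\Sigma=\bigoplus_{i=1}^a\frac N{n_i}\hat\Sigma_i,\qquad \Sigma=\bigoplus_{i=1}^a\kappa_i^{-1}\Sigma_i.$$

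**Theorem 1** (SBP, Theorem 1 and consistency of $\hat\Sigma$). *Under (A1),*
$$\sqrt N\,C(\hat v-v)\xrightarrow{\mathcal D}\mathcal N_m(0,C\Sigma C^\top).$$
*Moreover, $\hat\Sigma_i\to\Sigma_i$ for every $i$ and $\hat\Sigma\to\Sigma$, almost surely.*

Let $E(C,\cdot)$ be a measurable map into the symmetric $m\times m$ matrices. The test statistic is
$$\hat Q=N(C\hat v-\zeta)^\top E(C,\hat\Sigma)(C\hat v-\zeta).$$
Let $\lambda_1,\dots,\lambda_{ap}$ be the eigenvalues of
$$K=\Sigma^{1/2}C^\top E(C,\Sigma)C\Sigma^{1/2},$$
and let $F$ be the distribution function of $\sum_\ell\lambda_\ell B_\ell$, where the $B_\ell$ are independent $\chi^2_1$ variables.

**Theorem 2** (SBP, Theorem 2). *Assume (A1), $\mathcal H_0$ and $E(C,\hat\Sigma)\xrightarrow{\mathcal P}E(C,\Sigma)$. Then*
$$\hat Q\xrightarrow{\mathcal D}\sum_{\ell=1}^{ap}\lambda_\ell B_\ell.$$

**Remark 1.** The condition on $E$ is a standing assumption of SBP. By Theorem 1, it holds if $E(C,\cdot)$ is continuous at $\Sigma$. This covers their three statistics.

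1. The **ANOVA-type statistic** has $E(C,\Sigma)=I_m/\operatorname{tr}(C\Sigma C^\top)$, which is continuous wherever $C\Sigma C^\top\ne0$.
2. The **Wald-type statistic** has the Moore–Penrose inverse $E(C,\Sigma)=(C\Sigma C^\top)^+$. For $\Sigma>0$ this equals $(C\Sigma C^\top+\Pi)^{-1}-\Pi$, where $\Pi$ is the orthogonal projection onto $\ker C^\top$, so it is continuous there. In this case $K$ is a projection of rank $\operatorname{rank}(C)$, and the limit is $\chi^2_{\operatorname{rank}(C)}$.
3. The **modified ANOVA-type statistic** has $E(C,\Sigma)=(C\Sigma_0C^\top)^+$, where $\Sigma_0$ is the diagonal part of $\Sigma$. The same formula gives continuity when $\Sigma_0>0$.

## 4. Resampling Procedures

### 4.1 Parametric and Wild Bootstrap

The parametric bootstrap draws conditionally independent vectors $Y^*_{ik}\sim\mathcal N_p(0,\hat\Sigma_i)$. We realize them as
$$Y_{ik}^*=\hat\Sigma_i^{1/2}G_{ik},$$
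with i.i.d. $G_{ik}\sim\mathcal N_p(0,I_p)$ independent of the data. The wild bootstrap sample is
$$Y_{ik}^\star=W_{ik}(M_{ik}-\bar M_i),$$
with i.i.d. weights $W_{ik}$ of mean $0$ and variance $1$, independent of the data.

Let $\circ$ stand for either $*$ or $\star$. Put $\bar Y^\circ=(\bar Y_1^\circ,\dots,\bar Y_a^\circ)$ and
$$\hat\Sigma_i^\circ=S(Y_i^\circ),\qquad \hat\Sigma^\circ=\bigoplus_{i=1}^a\frac N{n_i}\hat\Sigma_i^\circ,\qquad Q^\circ=N(C\bar Y^\circ)^\top E(C,\hat\Sigma^\circ)(C\bar Y^\circ).$$

### 4.2 Asymptotic Validity

**Theorem 3** (SBP, Theorems 3 and 4). *Under (A1), for either bootstrap, the conditional law of $\sqrt N\,\bar Y^\circ$ given $X$ converges weakly in probability to that of $T\sim\mathcal N_{ap}(0,\Sigma)$. That is,*
$$\mathbb E\big[f(\sqrt N\,\bar Y^\circ)\mid X\big]\xrightarrow{\mathcal P}\mathbb Ef(T)$$
*for every bounded continuous $f$. In particular, $\sqrt N\,\bar Y_i^\circ$ has the conditional limit $\mathcal N_p(0,\kappa_i^{-1}\Sigma_i)$. Moreover, $\hat\Sigma_i^\circ\xrightarrow{\mathcal P}\Sigma_i$ and $\hat\Sigma^\circ\xrightarrow{\mathcal P}\Sigma$.*

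Theorem 3 does not assume $\mathcal H_0$. For the quadratic forms, write $F_N(x)=P(Q^\circ\le x\mid X)$.

**Corollary 1** (cf. SBP, Corollaries 1 and 2). *Assume (A1), that $E(C,\hat\Sigma^\circ)\xrightarrow{\mathcal P}E(C,\Sigma)$, and that some $\lambda_\ell\neq0$. Then, whether or not $\mathcal H_0$ holds,*
$$\Delta_N:=\sup_x|F_N(x)-F(x)|\xrightarrow{\mathcal P}0.\tag{4.1}$$
*If $P_0$ is any null model that satisfies the assumptions of Theorem 2 and has the same limit $F$, then*
$$\sup_x\big|F_N(x)-P_0(\hat Q\le x)\big|\xrightarrow{\mathcal P}0.\tag{4.2}$$
*If the true model satisfies the assumptions of Theorem 2 and $c_N$ is the $(1-\alpha)$-quantile of $F_N$, with $0<\alpha<1$, then $P(\hat Q>c_N)\to\alpha$.*

**Remark 2.** Theorems 1–3 have exactly the assumptions of SBP. Their corollaries state (4.2) without mentioning the common limit, the convergence of $E(C,\hat\Sigma^\circ)$ or the nonzero eigenvalue. Section 6.2 shows that (4.2) can fail if any one of these is omitted. Sattler and Pauly (2023) likewise make the condition on $E$ explicit. In the three cases of Remark 1, that condition follows from continuity. In those cases $E(C,\Sigma)$ is also positive definite on the range of $C$, so a nonzero eigenvalue exists whenever $C\Sigma C^\top\ne0$.

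## 5. Conclusion & Outlook

Centering at the sample mean changes the products $\epsilon_{ik}\epsilon_{ik}^\top$ by an affine function of $\epsilon_{ik}$, whose coefficients are common to the whole group. Keeping $\epsilon_{ik}$ and the constant $1$ as extra coordinates turns this change into a matrix multiplication. This explains why the limit theorem, the three covariance estimators and both bootstraps can be treated together under the original moment assumptions.

The argument uses a fixed dimension and gives no rates. It does not address high-dimensional designs or the small-sample differences between the two bootstraps that SBP observed.

## 6. Appendix

### 6.1 Proofs

The limit theorems we use are the strong law of large numbers, the central limit theorem for square-integrable i.i.d. vectors, Slutsky's lemma and the continuous mapping theorem.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be centered, square-integrable i.i.d. vectors. Let $A_n$ be random matrices, possibly depending on the $\xi_k$, that converge almost surely to a constant matrix $A$. Put $y_k=A_n\xi_k$ for $k\le n$, and $\Gamma=\operatorname{Cov}(A\xi_1)$. Then $\sqrt n\,\bar y\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$, and $S(y)\to\Gamma$ almost surely.*

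**Proof.** We have
$$\sqrt n\,\bar y=A_n\sqrt n\,\bar\xi,\qquad S(y)=\frac n{n-1}A_n\Big(\frac1n\sum_{k=1}^n\xi_k\xi_k^\top-\bar\xi\bar\xi^\top\Big)A_n^\top.$$
Apply the central limit theorem and Slutsky's lemma to the first expression, and the strong law to the second. ∎

**Lemma 2** (Hoeffding's argument). *Let $R_N,R_N'$ be conditionally i.i.d. given $X$, and suppose $(R_N,R_N')\xrightarrow{\mathcal D}(R,R')$ with $R,R'$ i.i.d. If $f$ is bounded, measurable and almost surely continuous at $R$, then $\mathbb E[f(R_N)\mid X]\xrightarrow{\mathcal P}\mathbb Ef(R)$.*

**Proof.** With $g=f-\mathbb Ef(R)$,
$$\mathbb E\Big[\big(\mathbb E[g(R_N)\mid X]\big)^2\Big]=\mathbb E\big[g(R_N)g(R_N')\big]\longrightarrow\mathbb Eg(R)\,\mathbb Eg(R')=0.\qquad∎$$

Now fix a group $i$, write $n=n_i$, and omit the index $i$ from $\epsilon_{ik}$, $M_{ik}$, $G_{ik}$ and $W_{ik}$. Define vectors $Z_k$ and a random $p\times d$ matrix $L_n$ by
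$$Z_k=\operatorname{vech}(\epsilon_k\epsilon_k^\top)-v_i,\qquad L_nx=-\operatorname{vech}(\bar\epsilon x^\top+x\bar\epsilon^\top).$$
The vectors $\eta_k=(Z_k,\epsilon_k)$ are i.i.d., centered and square-integrable, and $\operatorname{Cov}(Z_1)=\Sigma_i$. By the strong law, $\bar Z$, $\bar\epsilon$ and hence $L_n$ tend to $0$ almost surely. Multiplying out $(\epsilon_k-\bar\epsilon)(\epsilon_k-\bar\epsilon)^\top$ gives the identity
$$M_k-v_i=Z_k+L_n\big(\epsilon_k-\tfrac12\bar\epsilon\big).\tag{6.1}$$

**Proof of Theorem 1.** By (6.1), $\bar M-v_i$ is the mean of the vectors $[I_p,\frac12L_n]\eta_k$. Since $S$ is invariant under shifts, $\hat\Sigma_i$ is the empirical covariance matrix of the vectors $[I_p,L_n]\eta_k$. Both matrices tend to $[I_p,0]$. Lemma 1 therefore gives $\hat\Sigma_i\to\Sigma_i$ almost surely, and
$$\sqrt n(\hat v_i-v_i)=\frac n{n-1}\sqrt n(\bar M-v_i)+\frac{\sqrt n}{n-1}v_i\xrightarrow{\mathcal D}\mathcal N_p(0,\Sigma_i).$$
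The groups are independent and $N/n_i\to\kappa_i^{-1}$. Hence $\hat\Sigma\to\Sigma$ almost surely and $\sqrt N(\hat v-v)\xrightarrow{\mathcal D}T\sim\mathcal N_{ap}(0,\Sigma)$. Multiplying by $C$ finishes the proof. ∎

**Proof of Theorem 2.** Under $\mathcal H_0$ we have $C\hat v-\zeta=C(\hat v-v)$. By Theorem 1 and Slutsky's lemma,
$$\hat Q\xrightarrow{\mathcal D}q(T),\qquad\text{where } q(t)=(Ct)^\top E(C,\Sigma)(Ct).$$
Take $T=\Sigma^{1/2}G$ with $G$ standard normal, so that $q(T)=G^\top KG$. The coordinates of $G$ in an orthonormal eigenbasis of $K$ are independent standard normal variables. Thus $q(T)$ has distribution function $F$. ∎

**Proof of Theorem 3.** Both bootstrap samples have the form $Y_{ik}^\circ=A_n\xi_k$:

| Bootstrap | $\xi_k$ | $A_n$ | Almost sure limit $A$ | $A\xi_k$ |
|---|---|---|---|---|
| parametric | $G_k$ | $\hat\Sigma_i^{1/2}$ | $\Sigma_i^{1/2}$ | $\Sigma_i^{1/2}G_k$ |
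| wild | $W_k\cdot(Z_k,\epsilon_k,1)$ | $[I_p,\ L_n,\ -\bar Z-L_n\bar\epsilon]$ | $[I_p,0,0]$ | $W_kZ_k$ |

The first row uses Theorem 1 and the continuity of the square root on positive semidefinite matrices. The second follows by subtracting from (6.1) its average over $k$.

Under the joint law of the data and the auxiliary variables, the $\xi_k$ in each row are i.i.d., centered and square-integrable, with $\operatorname{Cov}(A\xi_1)=\Sigma_i$. In the second row this holds because $W_k$ is independent of $\epsilon_k$ and has mean $0$ and variance $1$. Lemma 1 gives $\hat\Sigma_i^\circ\to\Sigma_i$, and hence $\hat\Sigma^\circ\to\Sigma$, almost surely.

Draw a second bootstrap sample from the same data, using independent copies $G_k'$ or $W_k'$, and mark its quantities by primes. The pairs $(\xi_k,\xi_k')$ are again i.i.d. Their two parts are uncorrelated, since $\mathbb E[G_1(G_1')^\top]=0$ and $\mathbb E[W_1W_1']=0$. Lemma 1, applied to these pairs with the matrix $A_n\oplus A_n$, yields
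$$\sqrt n\,\big(\bar Y_i^\circ,\bar Y_i^{\circ\prime}\big)\xrightarrow{\mathcal D}\mathcal N_{2p}(0,\Sigma_i\oplus\Sigma_i).$$
Combining the independent groups, we obtain
$$\big(\sqrt N\,\bar Y^\circ,\sqrt N\,\bar Y^{\circ\prime}\big)\xrightarrow{\mathcal D}(T,T'),\qquad T,T'\ \text{i.i.d. }\mathcal N_{ap}(0,\Sigma).\tag{6.2}$$
The two replicates are conditionally i.i.d. given $X$, so Lemma 2 gives the conditional limit. ∎

**Proof of Corollary 1.** By (6.2) and Slutsky's lemma, $(Q^\circ,Q^{\circ\prime})\xrightarrow{\mathcal D}(q(T),q(T'))$. The two limits are independent with distribution function $F$, which is continuous because some $\lambda_\ell\ne0$. Lemma 2 with $f=\mathbf 1_{(-\infty,x]}$ gives $F_N(x)\xrightarrow{\mathcal P}F(x)$ for every $x$.

Uniformity follows from Pólya's argument. For $J\ge2$, choose $x_j$ with $F(x_j)=j/J$ for $0<j<J$. By monotonicity,
$$\Delta_N\le\frac1J+\max_{0<j<J}|F_N(x_j)-F(x_j)|,$$
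which proves (4.1). By Theorem 2, the same argument applies to $P_0(\hat Q\le\cdot)$ in place of $F_N$. The triangle inequality then gives (4.2).

Finally, $F_N(c_N-)\le1-\alpha\le F_N(c_N)$ implies $|F(c_N)-(1-\alpha)|\le\Delta_N$. Therefore
$$\{F(\hat Q)>1-\alpha+\Delta_N\}\subset\{\hat Q>c_N\}\subset\{F(\hat Q)\ge1-\alpha-\Delta_N\}.$$
By Theorem 2, $F(\hat Q)$ is asymptotically uniform on $(0,1)$. The probabilities of both outer events thus tend to $\alpha$. ∎

### 6.2 The Conditions in Corollary 1

The following examples justify Remark 2 and are not used in the proofs. In each, $a=1$, $n=N$, and the bootstrap is parametric. By taking expectations, (4.2) would imply that the difference between the distribution function of $Q^*$ and the null distribution function of $\hat Q$ tends to zero uniformly. We show that this fails.

**(a) Different limits.** Take the ANOVA-type statistic with $d=2$, $C=I_3$, $\zeta=\operatorname{vech}(I_2)$ and normal errors. Under the null, $\Sigma=\operatorname{diag}(2,1,2)$ and the eigenvalues of $K$ are $(2,1,2)/5$. Under the alternative $V_1=\operatorname{diag}(1,2)$, we have $\Sigma=\operatorname{diag}(2,2,8)$ and the eigenvalues are $(1,1,4)/6$. The null limit of $\hat Q$ has variance $18/25$, whereas the bootstrap limit under this alternative has variance $1$. SBP themselves note in their power study that the eigenvalues change under alternatives.

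**(b) No convergence of $E(C,\hat\Sigma^*)$ to $E(C,\Sigma)$.** Let $d=C=1$ and $\zeta=2/3$, with errors uniform on $\{-1,0,1\}$, so that $\Sigma=2/9$. Put $E(C,s)=1$ for rational $s$ and $E(C,s)=2$ otherwise. As $\hat\Sigma$ is rational, Theorem 2 applies and $\hat Q\xrightarrow{\mathcal D}\frac29B_1$. However, $\hat\Sigma^*=\hat\Sigma\,S(G)$ is almost surely irrational on $\{\hat\Sigma>0\}$. Hence $Q^*\xrightarrow{\mathcal D}\frac49B_1$.

**(c) All eigenvalues zero.** Let $d=C=\zeta=1$ and $E\equiv1$, with errors uniform on $\{-1,1\}$, so that $\Sigma=0$. Direct calculation gives
$$\hat v-1=\frac{1-n\bar\epsilon^2}{n-1},\qquad\hat\Sigma=4\bar\epsilon^2\hat v.$$
Consequently,
$$n\hat Q\xrightarrow{\mathcal D}(1-B_1)^2,\qquad nQ^*=4\hat v\,(n\bar\epsilon^2)(n\bar G^2)\xrightarrow{\mathcal D}4B_1B_2.$$
These limits have means $2$ and $4$, so they differ. Multiplying both statistics by $n$ does not change the uniform distance between their distribution functions. Thus (4.2) fails.

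## References

Browne, M. W. (1984). Asymptotically distribution-free methods for the analysis of covariance structures. *British Journal of Mathematical and Statistical Psychology* 37, 62–83.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability* 32, 1145–1165. arXiv:1706.01031.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.

Kojadinovic, I. and Yan, J. (2012). Goodness-of-fit testing based on a weighted bootstrap: A fast large-sample alternative to the parametric bootstrap. *Canadian Journal of Statistics* 40, 480–500. arXiv:1202.5682.

Satorra, A. (1992). Asymptotic robust inferences in the analysis of mean and covariance structures. *Sociological Methodology* 22, 249–278.

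Sattler, P., Bathke, A. C. and Pauly, M. (2022). Testing hypotheses about covariance matrices in general MANOVA designs. *Journal of Statistical Planning and Inference* 219, 134–146. arXiv:1909.06205.

Sattler, P. and Dobler, D. (2023). Testing for patterns and structures in covariance and correlation matrices. arXiv:2310.11799.

Sattler, P. and Pauly, M. (2023). Testing hypotheses about correlation matrices in general MANOVA designs. *TEST*. arXiv:2209.04380.

Sattler, P., Pauly, M. and Munko, M. (2024). Quadratic form based multiple contrast tests for comparison of group means. arXiv:2411.10121.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48, 817–838.
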